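# Sample complexity of compressive tensor PCP and convex demixing from dual certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A superposition of $\tau$ structured components is to be recovered from its projection onto a uniformly random subspace by minimizing a weighted sum of norms. We assume only that the superposition is nonzero and that the program recovers its components under full observation. We prove that the measurement threshold equals, within a factor $\tau$ and one measurement, the least cost of a dual certificate of the fully observed problem. This cost adds over the components, and both the norms and their relative orientation are arbitrary.

For compressive tensor principal component pursuit, the formula is explicit up to absolute constants. For $n_1\times n_2\times n_3$ tensors with $n_1\ge n_2$ and weight $1/\sqrt{n_1n_3}$, the threshold has order $k\log(en_1n_2n_3/k)$, where $k$ is $n_1n_3$ times the squared Frobenius norm of the shortest certificate. Neither incoherence nor a random support is assumed. We also give matrices whose threshold exceeds their degrees of freedom by a power of the dimension. The proofs rest on a Gaussian inequality for intersections of convex sets that need not be symmetric.

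## 1. Introduction

High-dimensional data are often sums of a few simple parts, and convex optimization can often separate those parts. Principal Component Pursuit (PCP) [2] does so for a low-rank matrix and a sparse matrix. Its t-SVD version [3] does so for third order tensors. Sun, Yue, Wang and Lin [1] study Tensor Compressive PCP (TCPCP),

$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathcal P_Q(\mathcal L+\mathcal S)=\mathcal P_Q(\mathcal L_0+\mathcal S_0),\tag{1}$$

where $Q$ is a uniformly random subspace. Following [4], they embed it in a general problem. Given $M=X_1+\dots+X_\tau\in\mathbb R^N$, norms $\|\cdot\|_{(i)}$ and weights $\lambda_i>0$, solve

$$\min_{Z_1,\dots,Z_\tau}\ \sum_i\lambda_i\|Z_i\|_{(i)}\quad\text{s.t.}\quad \mathcal P_Q\sum_iZ_i=\mathcal P_QM.\tag{2}$$

Their method is to "upgrade" a dual certificate for $Q=\mathbb R^N$ to one for a small $Q$.

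Behind this method lies a basic question. *If a convex program separates the components from full data, how many measurements does it need?* We answer it for every instance of (2) within a factor $\tau$, and explicitly for every instance of (1) up to absolute constants. In particular, the upgrade loses no logarithm and has a converse: recovery from few measurements forces the fully observed problem to have a good certificate.

### A. Related Work

*1) Certificate upgrades.* Wright, Ganesh, Min and Ma [4] introduced the upgrade for decomposable norms. They also noted that the Gaussian width of the relevant cone is hard to analyze when several structures are mixed. For $n_1=n_2$, an incoherent tensor of small tubal rank $r$, and random corruptions of small density $\rho$, the bound in [1] is $O((\rho n_1n_2n_3+n_1n_3r)\log^2(n_1n_3))$. These are sufficient conditions. So are the restricted isometry bounds of [9] and the $\ell_1$-synthesis bounds of [10].

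*2) Conic geometry.* The threshold for (2) is the statistical dimension of a cone [5], and the difficulty is to compute it. McCoy and Tropp [6] proved, for constrained demixing, that the thresholds of the components add when the components are independently rotated at random. Problem (1) has no such rotation.

For fixed orientations, the bounds of [7], [8] deteriorate when descent directions of different components nearly cancel. This happens already for matrix PCP with rank $r$ and $s$ corruptions. If $E$ is a coordinate matrix and $UV^*$ is the polar factor of $L_0$, then $E-UV^*/r$ and $-E-\operatorname{sign}(S_0)/s$ lie in the two closed descent cones. Their sum has Frobenius norm at most $r^{-1/2}+s^{-1/2}$.

For one component, comparisons between the threshold and the distance to a scaled subdifferential go back to [5], [11].

*3) Gaussian inequalities.* Our main tool, Theorem 4.1, is a squared-distance counterpart of Royen's Gaussian correlation inequality [12], [13]. Its closest relatives are the version for centered sets [14] and the entropic version [15], which concern measure and entropy. Our proof combines two existing ideas: closure properties of heat supersolutions [16] and Legendre transforms along a heat flow [17]. Its matrix step is a case of Rotfel'd's trace inequality [18].

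### B. Organization of the Paper

Section 2 fixes notation and Section 3 states the results. Section 4 derives them from three auxiliary statements, which are proved in the appendices. Section 5 gives examples, and Section 6 concludes.

## 2. Notations and Preliminaries

Tensors with $N$ entries are identified with vectors in $\mathbb R^N$. Distances and projections $\Pi_K$ refer to the Frobenius norm $\|\cdot\|_F$. The vector $G$ is standard Gaussian in $\mathbb R^N$. The letter $c$ denotes positive absolute constants, and $\asymp$ means equality up to such constants.

Throughout, we assume:

**(A)** $M\neq0$, and $(X_1,\dots,X_\tau)$ is the unique solution of (2) when $Q=\mathbb R^N$.

If uniqueness fails there, it fails for every $Q$, because a competing decomposition remains feasible.

**Definition 2.1.** *(Certificate)* Let

$$K_i=\lambda_i\,\partial\|\cdot\|_{(i)}(X_i)=\{Y:\ \|Y\|_{(i)}^*\le\lambda_i,\ \langle Y,X_i\rangle=\lambda_i\|X_i\|_{(i)}\}.$$

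A certificate is an element of $\mathcal K=K_1\cap\dots\cap K_\tau$. We write

$$\ell=\min_{\Lambda\in\mathcal K}\|\Lambda\|_F^2 .$$

Let $F(Z)=\min\{\sum_i\lambda_i\|Z_i\|_{(i)}:\sum_iZ_i=Z\}$. This is a norm whose dual norm is $\max_i\|\cdot\|^*_{(i)}/\lambda_i$. Under (A), it follows that $\mathcal K=\partial F(M)$. Thus $\mathcal K$ is nonempty, compact and convex, and

$$\langle\Lambda,M\rangle=F(M)>0\qquad(\Lambda\in\mathcal K).\tag{3}$$

**Definition 2.2.** *(Threshold)* With $C=\bigcup_{t\ge0}t\mathcal K$, the threshold is

$$\delta=\mathbb E\operatorname{dist}^2(G,C).$$

Under (A), the true components are the unique solution of (2) exactly when the descent cone of $F$ at $M$ meets $Q^\perp$ only at zero. The polar of this descent cone is the closed cone $C$, so its statistical dimension is $\delta$. The following known result therefore applies.

**Theorem 2.1.** *(Phase transition; [5], and [6, Theorem A] with one component)* Let $Q$ be Haar distributed of dimension $m$. For $0<\eta<1$, put $w=2\sqrt{\delta\log(1/\eta)}+\frac43\log(1/\eta)$. Exact recovery by (2) has probability at least $1-\eta$ if $m\ge\delta+w$, and at most $\eta$ if $m\le\delta-w$.

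**Definition 2.3.** *(Gaussian codimension)* For a closed convex set $K\ni0$, put

$$d(K)=\sup_{z\in\mathbb R^N}\big\{\mathbb E\operatorname{dist}^2(G+z,K)-\|z\|_F^2\big\}.$$

By Lemma 4.1 below, this is the usual codimension when $K$ is a subspace.

**Definition 2.4.** *(Block nuclear norm)* Identify $\mathbb R^N$ with $\mathbb R^{a\times b\times q}$, where $a\ge b$, by any linear isometry. Let $Z^{(1)},\dots,Z^{(q)}$ be the frontal slices of $Z$, taken either directly or after the unitary discrete Fourier transform along the third mode. We call $\sum_j\|Z^{(j)}\|_*$ a block nuclear norm of height $a$. Its dual norm is the largest spectral norm of a slice.

Examples are the $\ell_1$ norm in any orthonormal basis, the group $\ell_1$ norm with disjoint groups of equal size, and the nuclear norm of any unfolding. The t-SVD nuclear norm in (1) is $n_3^{-1/2}$ times a block nuclear norm of height $\max(n_1,n_2)$.

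## 3. Main Result

A certificate $\Lambda$ pays once for its length. It also pays, separately for each component, for the lack of room around it in $K_i$. Define

$$\Delta=\inf_{\Lambda\in\mathcal K,\ t>0}\Big\{t^2\|\Lambda\|_F^2+\sum_{i=1}^\tau d\big(t(K_i-\Lambda)\big)\Big\}.$$

Each term in the sum involves only one norm. The components interact only through their common certificate.

**Theorem 3.1.** *For arbitrary norms and weights satisfying (A),*

$$\delta\le\Delta\le\tau(\delta+1).\tag{4}$$

*Moreover, let $B_i(\Lambda)=\{Z:\Lambda\pm Z\in K_i\}$ be the symmetric slack of a certificate. For all $t>0$,*

$$d\big(t(K_i-\Lambda)\big)\le\mathbb E\operatorname{dist}^2\big(G,tB_i(\Lambda)\big)\le2\,d\big(t(K_i-\Lambda)\big).\tag{5}$$

The first inequality in (4) is an upgrade theorem with constant one, for any number of components. The second is its converse. Together with (5), they show that for fixed $\tau$, a short certificate with ample symmetric slack is necessary as well as sufficient.

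For the norms most used in practice, length alone decides the order of the threshold.

**Theorem 3.2.** *Assume (A), and let each $\|\cdot\|_{(i)}$ be a block nuclear norm of height $a_i$, each in its own coordinates. Put*

$$k_i=\frac{\ell}{\lambda_i^2},\qquad m_i=k_i\Big(a_i+\log\frac{N}{a_ik_i}\Big).$$

*Then $0<k_i\le N/a_i$, and*

$$c\max_im_i\ \le\ \delta\ \le\ 54\sum_im_i .\tag{6}$$

**Corollary 3.1.** *(TCPCP) Let $n_1\ge n_2$, $N=n_1n_2n_3$ and $\lambda>0$. For every pair $(\mathcal L_0,\mathcal S_0)$ satisfying (A) in (1),*

$$\delta\asymp n_3\ell\Big(n_1+\log\frac{n_2}{\ell}\Big)+\frac{\ell}{\lambda^2}\log\frac{eN\lambda^2}{\ell}.\tag{7}$$

*At the standard weight $\lambda=1/\sqrt{n_1n_3}$, this becomes*

$$\delta\asymp k\log\frac{eN}{k},\qquad k=n_1n_3\,\ell .\tag{8}$$

Here $\ell$ is the value of a deterministic convex program. Corollary 3.1 imposes no further condition on the rank, the support, the signs or the dimensions. The certificate need not satisfy any strict inequality.

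Our last statement concerns decomposable norms, as in [1], [4]. For these, $\partial\|\cdot\|_{(i)}(X_i)=S_i+W_i$, where $S_i$ lies in a subspace $T_i$ and $W_i=\{Y\in T_i^\perp:\|Y\|^*_{(i)}\le1\}$. In addition, $\mathcal P_{T_i^\perp}$ does not increase the dual norm.

**Corollary 3.2.** *(Additivity without random rotations) Assume (A), with decomposable norms and all $X_i\ne0$. Let $\delta_i$ be the threshold for $X_i$ alone. Suppose a certificate satisfies $\Lambda\in\lambda_i(S_i+\beta W_i)$ for all $i$, where $0\le\beta<1$.*

*(i) With $\nu_i=\mathbb E\|G\|^*_{(i)}$,*

$$\delta\le\sum_i(\dim T_i+1)+\frac{4\|\Lambda\|_F^2}{(1-\beta)^2}\max_i\frac{\nu_i^2}{\lambda_i^2}.$$

*(ii) Suppose each weight is tuned separately so that $\mathbb E\operatorname{dist}^2(G,K_i)\le\delta_i+1$; such weights always exist. Suppose also that $\|\Lambda\|_F^2\le\kappa\sum_i\lambda_i^2\|S_i\|_F^2$ with $\kappa\ge1$. Then*

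$$\sum_i\delta_i-\sum_{i\ne j}\mathbb E\langle\Pi_iG,\Pi_jG\rangle\ \le\ \delta\ \le\ \frac{\kappa}{(1-\beta)^2}\sum_i(\delta_i+1),$$

*where $\Pi_i$ projects onto the closed descent cone of $\|\cdot\|_{(i)}$ at $X_i$.*

Part (i) removes the logarithmic loss of the upgrade in [1], [4]. Part (ii) gives conditions for the additive law of [6] in a fixed orientation. If $\beta\to0$, $\kappa\to1$, and both $\tau$ and the sum of cross terms are $o(\sum_i\delta_i)$, then $\delta=(1+o(1))\sum_i\delta_i$.

## 4. Proof of the Main Result

We split the expected squared distance to a convex set into the squared length of a center and a codimension. We then show that this codimension is subadditive under intersection.

### A. Splitting off a Certificate

**Lemma 4.1.** *Gaussian codimension has the following properties.*

*(i) $0\le d(K)=d(-K)\le N$, and $K\subset K'$ implies $d(K)\ge d(K')$.*

*(ii) If $K=-K$, then $d(K)=\mathbb E\operatorname{dist}^2(G,K)$.*

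*(iii) For every nonempty closed convex set $K$,*

$$\mathbb E\operatorname{dist}^2(G,K)=\min_{x\in K}\big\{\|x\|_F^2+d(K-x)\big\},$$

*and the minimum is attained at $x=\mathbb E\,\Pi_KG$.*

The proof is in Appendix A.

### B. Upgrade

**Theorem 4.1.** *(Subadditivity) For any closed convex sets $D_1,\dots,D_\tau\subset\mathbb R^N$ containing the origin,*

$$d(D_1\cap\dots\cap D_\tau)\le d(D_1)+\dots+d(D_\tau).$$

Transversal subspaces give equality. The absence of a symmetry assumption is essential for the converse in Theorem 3.1, where we apply the inequality to a translated cone and to a set and its reflection. The proof is in Appendix B.

### C. Certificates for Block Nuclear Norms

**Proposition 4.1.** *Consider a block nuclear norm of height $a$ with dual unit ball $B$, and let $\psi(u)=\mathbb E\operatorname{dist}^2(G,uB)$. Let $0<k\le N/a$ and $L=\log(N/(ak))$.*

*(i) Suppose $\Lambda\in K=\lambda\,\partial\|\cdot\|(X)$ and $\|\Lambda\|_F^2\le k\lambda^2$. If $t^2\lambda^2\ge44(a+L)$, then $d(t(K-\Lambda))\le10ka$.*

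*(ii) For every $u\ge0$, we have $\max\{ku^2,\psi(u)\}\ge c\,k(a+L)$.*

The proof is in Appendix C.

### D. Proof of Theorem 3.1

*(i) Upper bound on $\delta$.* Fix $\Lambda\in\mathcal K$ and $t>0$. Since $t\mathcal K\subset C$, Lemma 4.1(iii) and Theorem 4.1 give

$$\delta\le\mathbb E\operatorname{dist}^2(G,t\mathcal K)\le t^2\|\Lambda\|_F^2+d\big(t(\mathcal K-\Lambda)\big)\le t^2\|\Lambda\|_F^2+\sum_id\big(t(K_i-\Lambda)\big).$$

Hence $\delta\le\Delta$.

*(ii) Converse.* Let $x=\mathbb E\,\Pi_CG\in C$. By (3), $\langle\Pi_CG,M\rangle$ is nonnegative, and it is positive with positive probability. Thus $x\neq0$, so $x=t\Lambda$ for some $t>0$ and $\Lambda\in\mathcal K$. Lemma 4.1(iii) gives

$$\delta=t^2\|\Lambda\|_F^2+d(C-x).$$

By (3) again, $t(\mathcal K-\Lambda)=(C-x)\cap M^\perp$. Since $d(M^\perp)=1$, Theorem 4.1 yields

$$\mathbb E\operatorname{dist}^2(G,t\mathcal K)\le t^2\|\Lambda\|_F^2+d\big(t(\mathcal K-\Lambda)\big)\le\delta+1.\tag{9}$$

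Each $K_i$ contains $\mathcal K$, so $d(t(K_i-\Lambda))\le d(t(\mathcal K-\Lambda))$. Summing over $i$ proves $\Delta\le\tau(\delta+1)$.

*(iii) Symmetric slack.* For any certificate $\Lambda$ and $t>0$, put $D=t(K_i-\Lambda)$. Then $tB_i(\Lambda)=D\cap(-D)$. Monotonicity and Theorem 4.1 give

$$d(D)\le d(D\cap(-D))\le d(D)+d(-D)=2d(D).$$

By Lemma 4.1(ii), this is (5). ∎

### E. Proof of Theorem 3.2 and the Corollaries

*Proof of Theorem 3.2.* In the $i$th coordinates, a certificate has $N/a_i$ singular values, each at most $\lambda_i$. Hence $k_i\le N/a_i$. Also $k_i>0$ by (3).

For the upper bound, take the shortest certificate and choose $t$ with $t^2\ell=44\max_im_i$. Then $t^2\lambda_i^2\ge44m_i/k_i$, so Proposition 4.1(i) applies to every component. Theorem 3.1 gives

$$\delta\le44\max_im_i+10\sum_ik_ia_i\le54\sum_im_i.$$

For the lower bound, take $t$ from (9), fix $i$, and put $u=t\lambda_i$. Then $k_iu^2=t^2\ell\le\delta+1$. The set $t\mathcal K$ lies in the $i$th dual ball of radius $u$, so (9) also gives $\psi_i(u)\le\delta+1$. Proposition 4.1(ii) now gives $\delta+1\ge cm_i$.

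Finally, $C$ lies in the half-space $\{\langle\cdot,M\rangle\ge0\}$. Therefore $\delta\ge1/2$ and $\delta+1\le3\delta$. ∎

*Proof of Corollary 3.1.* Apply Theorem 3.2 with $(a_1,\lambda_1)=(n_1,n_3^{-1/2})$ and $(a_2,\lambda_2)=(1,\lambda)$. The two terms in (7) are $m_1$ and $m_2$. At the standard weight,

$$m_1=k+\frac{k}{n_1}\log\frac Nk\le k\log\frac{eN}k=m_2.\qquad∎$$

*Proof of Corollary 3.2.* By convexity, $K_i-\Lambda\supset(1-\beta)\lambda_iW_i$. Apply Theorem 3.1 with $t=u/(1-\beta)$. For every $u>0$, we get

$$\delta\le\frac{u^2\|\Lambda\|_F^2}{(1-\beta)^2}+\sum_i\mathbb E\operatorname{dist}^2(G,u\lambda_iW_i).\tag{10}$$

(i) Take $u=2\max_i\nu_i/\lambda_i$. By Markov's inequality, $\mathcal P_{T_i^\perp}G\in u\lambda_iW_i$ with probability at least $1/2$. By Gaussian isoperimetry in $T_i^\perp$, its expected squared distance to this set is at most $1/2$. The component of $G$ in $T_i$ contributes $\dim T_i$.

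(ii) Suitable weights exist by (9), applied to each component alone. Since $S_i\perp W_i$,

$$\mathbb E\operatorname{dist}^2(G,K_i)=\lambda_i^2\|S_i\|_F^2+\mathbb E\operatorname{dist}^2(G,\lambda_iW_i).$$

Thus (10) with $u=1$ proves the upper bound.

For the lower bound, let $Z=\sum_i\Pi_iG$. Every $Y\in C$ satisfies $\langle Z,Y\rangle\le0$, and hence

$$\|G-Y\|_F^2\ge2\langle Z,G-Y\rangle-\|Z\|_F^2\ge2\langle Z,G\rangle-\|Z\|_F^2.$$

Minimize over $Y$ and take expectations, using $\mathbb E\langle\Pi_iG,G\rangle=\mathbb E\|\Pi_iG\|_F^2=\delta_i$. ∎

## 5. Examples

### A. Certificates of the Natural Size

Use the standard weight. Let $R$ be the sum of the ranks of the Fourier slices of $\mathcal L_0$, and let $s=\|\mathcal S_0\|_0$. Every certificate has at least $R$ block singular values equal to $n_3^{-1/2}$, and at least $s$ entries of modulus $\lambda$. Hence, in (8),

$$k\ge\max\{n_1R,\ s\}.$$

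Suppose now that (A) holds and that some certificate has squared norm $O(R/n_3+\lambda^2s)$. When all slices have rank $r$, this is the size stated for the inexact certificate in [1, Proposition 4.1]. Then (8) gives

$$\delta\asymp(n_1R+s)\log\frac{eN}{\max\{n_1R,s\}}.$$

For such pairs, the factor $\log^2(n_1n_3)$ is replaced by a single logarithm of a ratio, and this logarithm is necessary at the standard weight.

### B. Degrees of Freedom Do Not Determine the Threshold

Let $n_3=1$, $n_1=n_2=n=2\cdot4^j$ and $\lambda=n^{-1/2}$. Write $J_p$ for the $p\times p$ matrix of ones, and set

$$L_0=(I_4-\tfrac14J_4)^{\otimes j}\otimes\tfrac12J_2,\qquad S_0=0,\qquad\Lambda=(I_4-\tfrac12J_4)^{\otimes j}\otimes\tfrac12J_2 .$$

The matrix $L_0$ is an orthogonal projection of rank $r=3^j$ with constant diagonal. Its row and column spaces are therefore as incoherent as possible.

The matrix $\Lambda$ has spectral norm one. Also $\langle\Lambda,L_0\rangle=r$ and $\|\Lambda\|_\infty=2^{-j-1}<\lambda$. Whenever $L+S=L_0$,

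$$\|L\|_*+\lambda\|S\|_1\ge r+(\lambda-\|\Lambda\|_\infty)\|S\|_1 .$$

So fully observed PCP recovers $(L_0,0)$ uniquely.

Let $Y$ be any certificate. Hölder's inequality for entrywise norms gives

$$81^j=\langle Y,L_0\rangle^4\le\|Y\|_4^4\,\|L_0\|_{4/3}^4\le\lambda^2\|Y\|_F^2\cdot4\gamma^{3j},$$

where $\gamma=4(3/4)^{4/3}+12(1/4)^{4/3}<4.62$. Thus $\ell\ge\frac12(3.28)^j$. Since $3.28/3>4^{0.06}$, formula (8) yields

$$\delta\ge c\,n^{0.06}\cdot nr .$$

The pair has at most $2nr$ degrees of freedom. Success under full observation therefore does not guarantee compressive recovery within any polylogarithmic factor of that count. This does not conflict with [1], [4], whose entrywise condition on $UV^*$, combined with their rank bound, excludes $L_0$.

## 6. Conclusion

For uniformly random measurements, the certificates of a successful fully observed decomposition determine its compressive threshold within a factor equal to the number of components, plus one measurement. For TCPCP, the length of the shortest certificate determines the threshold up to absolute constants. We have not optimized those constants, and we have not treated structured measurement operators.

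## Appendix A: Proof of Lemma 4.1

For a closed convex set $K\ni0$, let $\varphi_K(z)=\mathbb E\operatorname{dist}^2(G+z,K)-\|z\|_F^2$. We have $\varphi_K(0)\ge0$. We also have $\varphi_K\le N$, because $\operatorname{dist}(y,K)\le\|y\|_F$. The rest of (i) follows from the definition and the symmetry of $G$.

The function

$$\operatorname{dist}^2(y,K)-\|y\|_F^2=\inf_{x\in K}\{\|x\|_F^2-2\langle x,y\rangle\}$$

is concave, with gradient $-2\Pi_Ky$. Hence $\varphi_K$ is concave and $\nabla\varphi_K(z)=-2\,\mathbb E\,\Pi_K(G+z)$. If $K=-K$, then $\varphi_K$ is also even, so it is largest at zero. This proves (ii).

For (iii), every $x\in K$ satisfies

$$d(K-x)\ge\varphi_{K-x}(-x)=\mathbb E\operatorname{dist}^2(G,K)-\|x\|_F^2 .$$

Moreover $\nabla\varphi_{K-x}(-x)=2(x-\mathbb E\,\Pi_KG)$. By concavity, equality holds at $x=\mathbb E\,\Pi_KG$, which belongs to $K$. ∎

## Appendix B: Proof of Theorem 4.1

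Write $|\cdot|=\|\cdot\|_F$ and $D=\bigcap_iD_i$. Fix $0<\theta<1$.

*(i) Three families of functions.* For $0\le s\le1$, define

$$
\begin{aligned}
u_{i,s}(v)&=\tfrac\theta2\,\mathbb E\operatorname{dist}^2(v+\sqrt s\,G,\ D_i),\\
g_{i,s}(x)&=\max_v\big\{u_{i,s}(v)-\tfrac12|v-x|^2\big\},\\
h_s(y)&=\min_x\Big\{\sum_ig_{i,s}(x)+\tfrac12|y-x|^2\Big\}.
\end{aligned}
$$

The function $u_{i,0}$ is convex with $\theta$-Lipschitz gradient. Therefore, for $s>0$, the function $u_{i,s}(v)$ is smooth in $(s,v)$ and satisfies

$$0\preceq\nabla^2u_{i,s}\preceq\theta I,\qquad\partial_su_{i,s}=\tfrac12\operatorname{Tr}\nabla^2u_{i,s}.$$

In particular, $|u_{i,s}-u_{i,s'}|\le N|s-s'|/2$ everywhere. Maxima and minima preserve uniform bounds, so

$$|h_s-h_{s'}|\le\tau N|s-s'|/2\qquad(s,s'\in[0,1]).\tag{11}$$

*(ii) Their derivatives.* Let $s>0$. The objective defining $g_{i,s}(x)$ is strongly concave in $v$. Its maximizer $v_i$ solves $v_i-\nabla u_{i,s}(v_i)=x$, and is smooth in $(s,x)$ by the implicit function theorem. Put $H_i=\nabla^2u_{i,s}(v_i)$. Differentiation gives

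$$\nabla g_{i,s}(x)=v_i-x,\qquad A_i:=\nabla^2g_{i,s}(x)=(I-H_i)^{-1}-I\succeq0,$$

$$\partial_sg_{i,s}(x)=\tfrac12\operatorname{Tr}H_i=\tfrac12\operatorname{Tr}\big[A_i(I+A_i)^{-1}\big].$$

Thus the objective defining $h_s(y)$ is smooth and strongly convex. Its minimizer $x$ solves $x+\sum_i\nabla g_{i,s}(x)=y$, and is smooth in $(s,y)$. Evaluate each $A_i$ at this $x$, and let $A=\sum_iA_i$. Then $\nabla h_s(y)=y-x$, and

$$\nabla^2h_s(y)=A(I+A)^{-1},\qquad\partial_sh_s(y)=\tfrac12\sum_i\operatorname{Tr}\big[A_i(I+A_i)^{-1}\big].\tag{12}$$

*(iii) A heat inequality.* Since $A\succeq A_i\succeq0$, we have $(I+A)^{-1}\preceq(I+A_i)^{-1}$. Consequently,

$$\operatorname{Tr}\big[A(I+A)^{-1}\big]=\sum_i\operatorname{Tr}\big[A_i(I+A)^{-1}\big]\le\sum_i\operatorname{Tr}\big[A_i(I+A_i)^{-1}\big].$$

By (12), this says that $\partial_sh_s\ge\frac12\operatorname{Tr}\nabla^2h_s$.

Fix $z$ and let $\Phi(s)=\mathbb E\,h_s(z+\sqrt{1-s}\,G)$. By (12), both $\partial_sh_s$ and $\nabla^2h_s$ are uniformly bounded. Together with (11), this shows that $\Phi$ is continuous on $[0,1]$, and it justifies differentiation under the expectation on $(0,1)$. Gaussian integration by parts gives

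$$\Phi'(s)=\mathbb E\big[(\partial_sh_s-\tfrac12\operatorname{Tr}\nabla^2h_s)(z+\sqrt{1-s}\,G)\big]\ge0 .$$

Hence

$$\mathbb E\,h_0(z+G)\le h_1(z).\tag{13}$$

*(iv) The endpoints.* Since $\theta<1$, Definition 2.3 gives $g_{i,1}(0)\le\frac12d(D_i)$. Taking $x=0$ in the definition of $h_1$ yields

$$2h_1(z)\le|z|^2+\sum_id(D_i).\tag{14}$$

At $s=0$, let $p=\Pi_{D_i}x$ and test the maximum at $v=p+(x-p)/(1-\theta)$. This point also projects to $p$, so

$$g_{i,0}(x)\ge\frac{\theta}{2(1-\theta)}\operatorname{dist}^2(x,D_i).$$

It follows that

$$2h_0(y)\ge\min_x\Big\{|y-x|^2+\frac\theta{1-\theta}\sum_i\operatorname{dist}^2(x,D_i)\Big\}.$$

As $\theta\uparrow1$, the right side increases to $\operatorname{dist}^2(y,D)$. Indeed, it never exceeds that value, so its minimizers stay bounded and all their limit points lie in $D$.

Monotone convergence, (13) and (14) now give

$$\mathbb E\operatorname{dist}^2(z+G,D)-|z|^2\le\sum_id(D_i).$$

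Take the supremum over $z$. ∎

## Appendix C: Proof of Proposition 4.1

Each slice $G^{(j)}$ is a standard real or complex Gaussian matrix. We will not need independence between slices. Projection onto $uB$ clips singular values at $u$, and in the Fourier case this preserves conjugate symmetry. Therefore

$$\psi(u)=\sum_{j=1}^q\sum_{l=1}^b\mathbb E\big(\sigma_l(G^{(j)})-u\big)_+^2 .\tag{15}$$

*(i) Upper bound.* The slices of $\Lambda$ have at most $4k$ singular values above $\lambda/2$ in total. Let $V$ consist of the tensors $Z$ whose slices are annihilated, on the left and on the right, by the corresponding singular vectors. Then

$$\operatorname{codim}V\le4k(a+b)\le8ka.$$

This also holds over the reals in the Fourier case, because conjugate slices impose the same constraints.

Let $Z\in V\cap\frac\lambda2B$. Adding $\pm Z$ to $\Lambda$ leaves the large singular values unchanged. On the complementary singular subspaces, the spectral norm is at most $\lambda/2+\lambda/2$. Thus $\Lambda\pm Z\in\lambda B$. Their midpoint lies in the face $K$ of $\lambda B$, so both lie in $K$. By Lemma 4.1 and Theorem 4.1,

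$$d\big(t(K-\Lambda)\big)\le d\big(V\cap\tfrac{t\lambda}2B\big)\le8ka+\psi(t\lambda/2).$$

The spectral norm of $G^{(j)}$ has mean at most $3\sqrt a$ and is a $1$-Lipschitz function of $G$. Gaussian concentration and (15) give, for $v\ge0$,

$$\psi(3\sqrt a+v)\le\frac Na\int_0^\infty2x\,e^{-(x+v)^2/2}\,dx\le\frac{2N}a\,e^{-v^2/2}.$$

By the hypothesis and Cauchy–Schwarz, $t\lambda/2\ge\sqrt{11(a+L)}\ge3\sqrt a+\sqrt{2L}$. Hence $\psi(t\lambda/2)\le2k$, which proves (i).

*(ii) Lower bound.* Elements of $B$ have Frobenius norm at most $\sqrt{N/a}$. The triangle inequality in $L^2$ gives

$$\sqrt N\le\sqrt{\psi(u)}+u\sqrt{N/a}.$$

If $u^2\le a/4$, then $\psi(u)\ge N/4\ge ka/4$. Otherwise $ku^2\ge ka/4$. This proves (ii) when $L\le a$.

Suppose $L>a$. It is enough to obtain a lower bound $ckL$, so we may assume $u^2<L/4$. A standard real or complex Gaussian $g$ satisfies $\mathbb P(|g|\ge u+1)\ge ce^{-2u^2}$. The largest singular value of a slice is at least the modulus of its first entry, so (15) gives

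$$\psi(u)\ge c\,q\,e^{-L/2}.$$

Finally, $q\ge N/a^2=ke^L/a\ge ke^L/L$. Therefore $\psi(u)\ge ck\,e^{L/2}/L\ge ckL/8$. ∎

## References

[1] H. Sun, T. Yue, Y. Wang, S. Lin. Compressive tensor principal component pursuit using t-SVD. Manuscript.

[2] E. J. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM* 58(3), 2011.

[3] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, S. Yan. Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization. *CVPR*, 2016.

[4] J. Wright, A. Ganesh, K. Min, Y. Ma. Compressive principal component pursuit. *Inf. Inference* 2(1), 2013.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* 3(3), 2014.

[6] M. B. McCoy, J. A. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.

[7] Q. Gu, A. Banerjee. High dimensional structured superposition models. arXiv:1705.10886.

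[8] Z. Fan, H. Jeong, B. Joshi, M. P. Friedlander. Polar deconvolution of mixed signals. arXiv:2010.10508.

[9] J. Tanner, S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

[10] M. März, C. Boyer, J. Kahn, P. Weiss. Sampling rates for $\ell^1$-synthesis. *Found. Comput. Math.* 23, 2023.

[11] R. Foygel, L. Mackey. Corrupted sensing: Novel guarantees for separating structured signals. arXiv:1305.2524.

[12] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[13] E. Milman. Gaussian correlation via inverse Brascamp–Lieb. arXiv:2501.11018.

[14] S. Nakamura, H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint, 2025.

[15] Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273.

[16] J. Bennett, N. Bez. Closure properties of solutions to heat inequalities. *J. Geom. Anal.* 19, 2009.

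[17] S. Nakamura, H. Tsuji. The functional volume product under heat flow. Preprint, 2024.

[18] S. Yu. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. *Funct. Anal. Appl.* 1, 1967.
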